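\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Kernel Stability and Incentives to Consent beyond Transitive Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

When students may waive their priorities in favor of some students and not
others, the remaining priorities are acyclic but need not be transitive. The
efficiency-adjusted deferred acceptance (EADA) mechanism may then violate
stability, and the stable improvement cycles (SIC) mechanism may stop too early.
This paper asks which notion of stability is compatible with incentives to
consent on this domain. We consider all anonymous fairness criteria that agree
with the usual one under transitive priorities and judge each school only by the
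students it admits, the students it turns away, their ranking, and the unwaived
priorities of those turned away. Exactly one such criterion admits a mechanism
that, on all finite problems, is constrained efficient, weakly Pareto dominates
deferred acceptance, and never leaves a student worse off than if she had waived
nothing. It is weaker than the usual criterion: it enforces only the claims in the
von Neumann--Morgenstern stable set of the students turned away. The mechanism is
also unique. It runs in polynomial time and is both a version of SIC and a version
of EADA.

\newpage

\section{Introduction}

Respecting priorities in school choice can be costly for students (Abdulkadiro\u{g}lu
and S\"{o}nmez, 2003). Two mechanisms recover part of this cost, starting from the
outcome of the student-proposing deferred acceptance (DA) algorithm. The stable
improvement cycles (SIC) mechanism of Erdil and Ergin (2008) undoes the effects of
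tie-breaking. The efficiency-adjusted deferred acceptance (EADA) mechanism of Kesten
(2010) asks students to consent to violations of their priorities, and assures them
that consenting will not hurt them.

Under transitive priorities the two mechanisms are well understood. Dur et al. (2019)
restrict consent by a monotonicity condition, under which the unwaived priorities form
a partial order. They characterize a particular selection of cycles, the top priority
rule, by constrained efficiency and incentives to consent, and they identify its
outcome with that of EADA. Kitahara and Okumura (2021, 2024, 2026) show that, for
arbitrary partial orders, the range of each mechanism is the set of constrained
efficient matchings.

If a student may choose freely in whose favor she consents, transitivity is lost.
Kitahara and Okumura (2026) show by examples that the two mechanisms then separate.
SIC may stop at a matching that is Pareto dominated by a stable one, which they call
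under-improvement. EADA may end at an unstable matching, which they call
over-improvement.

Both verdicts rest on one particular way of extending stability beyond partial orders.
Suppose that a school admits $j$ and turns away $a$ and $b$. Student $a$ insists on
her priority over $b$ but waives her priority over $j$, and $b$ insists on her priority
over $j$. The usual definition upholds the complaint of $b$, although the same
definition would forbid giving the seat to $b$. Under transitive priorities this
situation never arises, so the existing theory does not say whether such a complaint
should count. We therefore ask: \emph{which extensions of stability are compatible with
constrained efficiency and with Kesten's assurance to consenting students?}

We allow every fairness criterion that agrees with the usual one under transitivity,
ignores names, and examines each school separately. At a school, the criterion may use
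the set of admitted students, the set of students who prefer the school to their
assignments (its claimants), the ranking of all these students, and the unwaived
priorities of the claimants. One such criterion goes down the ranking and declares a
claimant valid unless some valid claimant has an unwaived priority over her. Only valid
claimants may complain. The valid claimants form the kernel, or von Neumann--Morgenstern
stable set, of the set of claimants, so we call the resulting notion \emph{kernel
stability}.

Our main result, Theorem 3, is that this is the only criterion in the class for which
some mechanism, defined on all finite problems, is constrained efficient, weakly Pareto
dominates DA, and never leaves a student worse off than if she had consented to nothing.
Theorem 4 shows that the mechanism is then unique, even if domination of DA is not
required. Theorems 1 and 2 construct it in two ways, by improvement cycles and by
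repeated runs of DA. The two procedures give the same matching for every acyclic
profile and every linear extension of it. Under partial orders this is the matching of
the usual EADA mechanism.

These results change the interpretation of over-improvement. A designer who allows
unrestricted consent and wants the three properties above must sometimes override a
student who has not consented, and within our class of criteria there is no freedom as
to which complaints are dismissed. They also bear on the problem, left open by Kitahara
and Okumura (2026), of designing a mechanism that is constrained efficient in the usual
sense for all acyclic priorities. Example 2 shows that any such mechanism sometimes
penalizes consent.

Several ingredients come from earlier work. The kernel of an acyclic relation is due to
von Neumann and Morgenstern (1944), and reading it as the set of undefeated objections
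is standard in argumentation theory (Dung, 1995). Our cycle selection adapts the top
priority rule of Dur et al. (2019), whose characterization is the result closest to
ours. It takes the fairness notion as given and restricts consent, whereas we leave
consent unrestricted and derive the notion. Our version of EADA uses the underdemanded
schools of Tang and Yu (2014) and treats one claim at a time, as do Faenza and Zhang
(2022). For linear priorities, Ehlers and Morrill (2020), Troyan et al. (2020) and Reny
(2022) weaken stability by dismissing claims that cannot be realized. Their tests refer
to other matchings of the whole market, and the stable set of Ehlers and Morrill is a
set of matchings. Kernel stability is tested within a school, and it dismisses no
matching's unfairness under linear priorities. Finally, Ortega and Arribillaga (2026)
find a different limit on incentives to consent: with all-or-nothing consent, a
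constrained efficient mechanism that provides them must sometimes miss a Pareto
efficient matching that respects all unwaived priorities.

\section{Model}

Let $I$ and $S$ be finite sets of students and schools. School $s$ has $q_{s}\geq 1$
seats. Student $i$ has a strict preference $P_{i}$ over $S\cup \{\emptyset \}$, where
$\emptyset $ means being unmatched, and $R_{i}$ is the associated weak preference.
School $s$ is \textbf{acceptable} to $i$ if $sP_{i}\emptyset $.

Each school has a linear order $\succ _{s}^{\ast }$ on $I$ and a relation
$\succ _{s}\,\subseteq \,\succ _{s}^{\ast }$ that records the unwaived priorities. We
say that $i$ \textbf{outranks} $j$ at $s$ if $i\succ _{s}^{\ast }j$, and that $i$
\textbf{objects to} $j$ at $s$ if $i\succ _{s}j$. No restriction is placed on the subset
$\succ _{s}$. Thus the pairs $(\succ ,\succ ^{\ast })$ are exactly the acyclic priority
profiles together with a linear order extension. A \textbf{problem} is
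\[
G=(I,S,P,\succ ,\succ ^{\ast },q).
\]

A \textbf{matching} $\mu $ assigns each student $i$ some $\mu (i)\in S\cup \{\emptyset \}$
so that the set $\mu (s)$ of students assigned to a school $s$ has at most $q_{s}$
members. The \textbf{claimants} of $s$ are the members of
\[
D_{s}(\mu )=\{i\in I\mid sP_{i}\mu (i)\}.
\]
A matching is \textbf{admissible} if it is individually rational ($\mu (i)R_{i}\emptyset $
for all $i$) and non-wasteful (every school with a claimant is full). It is
\textbf{stable} if it is admissible and no claimant of any school $s$ objects at $s$ to
a member of $\mu (s)$. It is \textbf{stable for} $\succ ^{\ast }$ if this holds with
``outranks'' in place of ``objects to.''

We write $\nu \geq \mu $ if $\nu (i)R_{i}\mu (i)$ for all $i$. If also $\nu \neq \mu $,
then $\nu $ \textbf{Pareto dominates} $\mu $. Let $DA(G)$ be the outcome of
student-proposing deferred acceptance under $\succ ^{\ast }$. We use two known facts.

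\begin{remark}
(Gale and Shapley, 1962) $DA(G)$ is stable for $\succ ^{\ast }$, and $DA(G)\geq \mu $ for
every $\mu $ that is stable for $\succ ^{\ast }$.
\end{remark}

\begin{remark}
(Erdil, 2014) If $\mu $ is admissible and $\nu \geq \mu $, then $\nu $ is admissible, the
same students are unmatched in both, and $|\nu (s)|=|\mu (s)|$ and
$D_{s}(\nu )\subseteq D_{s}(\mu )$ for all $s\in S$.\footnote{The inclusion is immediate.
A school with a vacancy under $\mu $ has no claimant, so no school has more students
under $\nu $. No matched student becomes unmatched, and the rest follows by counting.}
\end{remark}

\subsection{Incentives to consent}

A student is \textbf{non-consenting} if, at every school, she objects to everyone she
outranks. Let $G[i]$ be the problem obtained from $G$ by making $i$ non-consenting. A
\textbf{mechanism} $\psi $ selects a matching for every problem. It

\begin{description}
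\item \textbf{improves on DA} if $\psi (G)\geq DA(G)$ for all $G$,

\item is \textbf{consent-safe} if $\psi (G)(i)\,R_{i}\,\psi (G[i])(i)$ for all $G$ and $i$,

\item is \textbf{consent-invariant} if $\psi (G)(i)=\psi (G^{\prime })(i)$ whenever $G$ and
$G^{\prime }$ differ only in the objections made by $i$.
\end{description}

Consent-invariance implies consent-safety. Our mechanism has the stronger property, and
our uniqueness results assume only the weaker one.

\subsection{Fairness criteria}

A \textbf{case} is a list $(D,M,\rhd ,V)$, where $D$ and $M\neq \emptyset $ are disjoint
finite sets, $\rhd $ is a linear order on $D\cup M$, and $V$ is a subset of $\rhd $
contained in $D\times (D\cup M)$. The case of a school $s$ at a matching $\mu $ has
$D=D_{s}(\mu )$ and $M=\mu (s)$. Its order $\rhd $ is the restriction of
$\succ _{s}^{\ast }$, and $V$ consists of the objections at $s$ of members of $D$ to
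members of $D\cup M$.

\begin{definition}
A \textbf{fairness criterion} is a class $F$ of cases such that (i) membership in $F$ is
unaffected by renaming students, and (ii) a case in which $V$ is transitive belongs to $F$
if and only if $V\cap (D\times M)=\emptyset $.
\end{definition}

A matching is $F$\textbf{-stable} if it is admissible and the case of every nonempty school
belongs to $F$. It is $F$\textbf{-constrained efficient} if it is $F$-stable and no
$F$-stable matching Pareto dominates it. A mechanism has this property if all its outcomes
do. By (ii), $F$-stability is stability whenever every $\succ _{s}$ is a partial order.

The usual criterion requires $V\cap (D\times M)=\emptyset $ in every case. There are many
others. For instance, one may dismiss the objections of any claimant to whom at least $k$
claimants object, for a fixed $k\geq 1$. A criterion need not even evaluate the admitted
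students one at a time.

\subsection{Kernel stability}

\begin{remark}
(von Neumann and Morgenstern, 1944) For every school $s$ and every $A\subseteq I$, there is
a unique set $K_{s}(A)\subseteq A$ such that a student $j\in A$ belongs to $K_{s}(A)$ if and
only if no member of $K_{s}(A)$ objects to $j$ at $s$.
\end{remark}

Indeed, membership is determined one student at a time by going down $\succ _{s}^{\ast }$.
The set $K_{s}(A)$ is the \textbf{kernel} of $A$, and it depends only on $\succ _{s}$. We
write $K_{s}(\mu )$ for $K_{s}(D_{s}(\mu ))$ and call its members the \textbf{valid
claimants} of $s$. In a case, $K(D)$ denotes the kernel of $D$ under $V$.

\begin{definition}
The \textbf{kernel criterion} $F^{K}$ consists of the cases in which no member of $K(D)$
objects to a member of $M$. An $F^{K}$-stable matching is called \textbf{kernel stable}.
\end{definition}

This is a fairness criterion. If $V$ is transitive and a claimant outside $K(D)$ objects to
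$j\in M$, then some member of $K(D)$ objects to that claimant and hence to $j$. Every stable
matching is kernel stable.

\section{Kernel SIC mechanism}

Let $\mu $ be admissible. We first identify the students whose assignments are no longer in
question. Let $T^{0}(\mu )=\{\emptyset \}$,
\[
T^{r+1}(\mu )=T^{r}(\mu )\cup \{s\in S\mid \mu (i)\in T^{r}(\mu )\text{ for all }i\in K_{s}(\mu )\},
\]
and $T(\mu )=\bigcup_{r}T^{r}(\mu )$. A school is \textbf{settled} at $\mu $ if it belongs to
$T(\mu )$, and a student $i$ is settled if $\mu (i)\in T(\mu )$.

An unsettled school $s$ has an unsettled valid claimant. Let $t_{s}(\mu )$, the
\textbf{candidate} of $s$, be the highest-ranked one. The map $s\mapsto \mu (t_{s}(\mu ))$
sends each unsettled school to another unsettled school. A cycle of this map is a
\textbf{top cycle} of $\mu $. To \textbf{execute} it is to move $t_{s}(\mu )$ to $s$ for every
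$s$ on the cycle, which gives a matching that Pareto dominates $\mu $. A top cycle exists if
and only if some school is unsettled.

The \textbf{kernel SIC mechanism} is as follows.

\begin{description}
\item[Round $1$] Let $\mu ^{1}=DA(G)$.

\item[Round $k\geq 2$] If every school is settled at $\mu ^{k-1}$, stop and return
$\mu ^{k-1}$. Otherwise, execute any top cycle of $\mu ^{k-1}$ to obtain $\mu ^{k}$.
\end{description}

\begin{theorem}
For every problem $G$, the kernel SIC mechanism stops in polynomial time, and its outcome
$KS(G)$ does not depend on which top cycles are chosen. The mechanism $KS$ is
$F^{K}$-constrained efficient, improves on DA, and is consent-invariant.
\end{theorem}

All four theorems are proved in the Appendix. Theorem 1 implies that no stable matching
Pareto dominates $KS(G)$. In particular, $KS(G)$ is constrained efficient in the usual sense
whenever it is stable.

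\section{Sequential EADA mechanism}

To \textbf{strike} a student from $s$ is to make $s$ unacceptable to her, leaving her other
comparisons unchanged. Claimants are always defined by the original preferences.

Kitahara and Okumura (2026), following Tang and Yu (2014), use a procedure that we call
\textbf{simultaneous EADA}. Each round runs DA on the remaining students and schools. A school
is underdemanded if no remaining student prefers it to her assignment under her current
preference. The underdemanded schools, their students and the unmatched students are
eliminated with their assignments. Then, whenever a student just eliminated is a claimant of a
remaining school $s$, every remaining student to whom she objects at $s$ is struck from $s$.
The procedure ends when all students are eliminated.

The \textbf{sequential EADA mechanism} hears the claimants of a school in order of rank. A
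student who is struck from the school before her turn is never heard there.

\begin{description}
\item[Round $0$] Let $Z_{s}^{1}=\emptyset $ for all $s\in S$.

\item[Round $k\geq 1$] Strike the members of $Z_{s}^{k}$ from $s$, for every $s$, and let
$\nu ^{k}$ be the DA outcome of this reduced problem. The \textbf{waiting list} of $s$ is
$L_{s}^{k}=D_{s}(\nu ^{k})\setminus Z_{s}^{k}$, and its highest-ranked member is its
\textbf{head}. A school is \textbf{underdemanded} if its waiting list is empty. A student is
\textbf{fixed} if she is unmatched or assigned to an underdemanded school.

If all schools are underdemanded, stop and return $\nu ^{k}$. Otherwise, choose a school $s$
whose waiting list has a fixed head $i$. We say that $i$ is \textbf{heard} at $s$. Let
\[
Z_{s}^{k+1}=Z_{s}^{k}\cup \{i\}\cup \{j\in I\mid i\succ _{s}j\},
\]
and let $Z_{s^{\prime }}^{k+1}=Z_{s^{\prime }}^{k}$ for $s^{\prime }\neq s$.
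\end{description}

\begin{theorem}
For every problem $G$, the sequential EADA mechanism is well defined and returns $KS(G)$,
whichever schools are chosen. If every $\succ _{s}$ is a partial order, simultaneous EADA also
returns $KS(G)$.
\end{theorem}

Without transitivity the two versions of EADA can differ.

\subsubsection*{Example 1}

There are four students $a,b,h,j$ and two schools $s,y$ with one seat each. The acceptable
schools and the rankings are
\[
P_{a}:s,\qquad P_{b}:s,\qquad P_{h}:y,s,\qquad P_{j}:s,y,
\]
\[
\succ _{s}^{\ast }:h,a,b,j,\qquad \succ _{y}^{\ast }:j,h,a,b.
\]
The only objections are $a\succ _{s}b$ and $b\succ _{s}j$. DA assigns $h$ to $s$ and $j$ to
$y$. Simultaneous EADA eliminates $a$ and $b$ together, strikes $j$ from $s$, and returns the
DA matching. Sequential EADA hears $a$ first and strikes $b$, after which DA assigns $j$ to $s$
and $h$ to $y$. Kernel SIC makes the same exchange, because the valid claimants of $s$ are $a$
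and $j$, and $a$ is settled. The result is kernel stable but not stable.

\section{Uniqueness of the criterion and the mechanism}

In Example 1, an objection of $b$ is overridden. The next example shows that, if no objection
may ever be overridden, constrained efficiency and consent-safety are incompatible. It has unit
capacities and does not assume that the mechanism improves on DA.

\subsubsection*{Example 2}

The students are $n$ and $a_{\ell },b_{\ell },h_{\ell },j_{\ell }$, and the schools are $w$ and
$s_{\ell },x_{\ell },y_{\ell }$, for $\ell =1,2$. The acceptable schools are as follows.

\begin{center}
\begin{tabular}{llllll}
$P_{a_{\ell }}$ & $P_{b_{1}}$ & $P_{b_{2}}$ & $P_{h_{\ell }}$ & $P_{j_{\ell }}$ & $P_{n}$ \\ \hline
$s_{\ell }$ & $s_{1}$ & $s_{2}$ & $w$ & $s_{\ell }$ & $x_{1}$ \\
& $y_{2}$ & $y_{1}$ & $s_{\ell }$ & $y_{\ell }$ & $x_{2}$ \\
& $x_{2}$ & $x_{1}$ & & & $w$
\end{tabular}
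\end{center}

Every student other than $a_{1}$ and $a_{2}$ is ranked first at her last acceptable school, her
home, and objects to everyone there. The ranking at $s_{\ell }$ begins with
$h_{\ell },a_{\ell },b_{\ell },j_{\ell }$. The only further objections are
$a_{\ell }\succ _{s_{\ell }}b_{\ell }$. Call this problem $G$.

A stable matching gives each of the seven students with a home a school at least as good as it.
Hence $a_{\ell }$ is unmatched, and $b_{\ell }$ is not assigned to $s_{\ell }$. This leaves three
stable matchings. In the first, all seven students are at home. The other two, which Pareto
dominate it, are
\begin{eqnarray*}
\mu _{1} &:&j_{1}\to s_{1},\quad h_{1}\to w,\quad n\to x_{1},\quad b_{2}\to y_{1}, \\
\mu _{2} &:&j_{2}\to s_{2},\quad h_{2}\to w,\quad n\to x_{2},\quad b_{1}\to y_{2},
\end{eqnarray*}
with the other three at home. In $G[b_{1}]$, student $b_{1}$ objects to $j_{1}$ at $s_{1}$. There
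$\mu _{2}$ is the only constrained efficient matching, and $b_{1}$ obtains $y_{2}$. Likewise,
$b_{2}$ obtains $y_{1}$ in $G[b_{2}]$. But every stable matching of $G$ leaves $b_{1}$ or $b_{2}$
at home, and that student would have done better by consenting to nothing.\bigskip

Our main result is that every criterion but one meets a difficulty of this kind.

\begin{theorem}
Let $F$ be a fairness criterion. There is a mechanism, defined on all problems, that is
$F$-constrained efficient, is consent-safe and improves on DA if and only if $F=F^{K}$.
\end{theorem}

Thus one can neither uphold a complaint that the kernel criterion dismisses nor dismiss one that
it upholds, if doing so changes the verdict on even one case. Given the criterion, the mechanism
is determined as well.

\begin{theorem}
$KS$ is the only mechanism that is $F^{K}$-constrained efficient and consent-safe.
\end{theorem}

The proof of Theorem 4 works on any class of problems that is closed under $G\mapsto G[i]$. One
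such class is that of all-or-nothing consent. There, priorities are partial orders, and we recover
the characterization of EADA by Dur et al. (2019).

\section*{Concluding Remarks}

Beyond transitive priorities there are many ways to define stability. Among anonymous,
school-by-school criteria that extend the usual one, incentives to consent single out kernel
stability, provided that the mechanism is to be constrained efficient and to improve on DA. They
also single out one mechanism, which can be run either as SIC or as EADA.

The price is that a student who has consented to nothing may see a lower-ranked student admitted
to a school she wants. This happens only when a valid claimant objects to her at that school, and
she is never worse off than under DA. By Example 2, a district that finds this unacceptable must
restrict consent or give up constrained efficiency or consent-safety.

We have taken reported preferences as given, and Theorem 3 does not cover criteria that examine
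several schools jointly. Moreover, the equivalence in Theorem 2 is between two procedures, and
their range need not contain every $F^{K}$-constrained efficient matching. For example, let three
students want a single seat, with objections $a\succ _{s}b$ and $b\succ _{s}j$ only. Giving the
seat to $j$ is kernel stable and Pareto efficient, but the linear extension is unique and the
mechanism gives the seat to $a$. We leave open a description of the range under acyclic
priorities.

\section*{References}

\begin{description}
\item Abdulkadiro\u{g}lu, A., S\"{o}nmez, T. 2003. School choice: A mechanism design approach.
American Economic Review 93(3), 729--747.

\item Dung, P.M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic
reasoning, logic programming and $n$-person games. Artificial Intelligence 77(2), 321--357.

\item Dur, U., Gitmez, A., Y\i lmaz, \"{O}. 2019. School choice under partial fairness.
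Theoretical Economics 14(4), 1309--1346.

\item Ehlers, L., Morrill, T. 2020. (Il)legal assignments in school choice. Review of Economic
Studies 87(4), 1837--1875.

\item Erdil, A. 2014. Strategy-proof stochastic assignment. Journal of Economic Theory 151,
146--162.

\item Erdil, A., Ergin, H. 2008. What's the matter with tie-breaking? Improving efficiency in
school choice. American Economic Review 98(3), 669--689.

\item Faenza, Y., Zhang, X. 2022. Legal assignments and fast EADAM with consent via classic theory
of stable matchings. Operations Research 70(3), 1873--1890.

\item Gale, D., Shapley, L.S. 1962. College admissions and the stability of marriage. American
Mathematical Monthly 69(1), 9--15.

\item Kesten, O. 2010. School choice with consent. Quarterly Journal of Economics 125(3),
1297--1348.

\item Kitahara, M., Okumura, Y. 2021. Improving efficiency in school choice under partial
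priorities. International Journal of Game Theory 50, 971--987.

\item Kitahara, M., Okumura, Y. 2024. Extensions of partial priorities and stability in school
choice. Mathematical Social Sciences 131, 1--4.

\item Kitahara, M., Okumura, Y. 2026. Stable improvement cycle mechanism versus efficiency-adjusted
deferred acceptance mechanism beyond weak priority orders. Mimeo, arXiv:2609.12543.

\item Ortega, J., Arribillaga, R.P. 2026. Justifiable priority violations. Mimeo, arXiv:2604.06396.

\item Reny, P.J. 2022. Efficient matching in the school choice problem. American Economic Review
112(6), 2025--2043.

\item Tang, Q., Yu, J. 2014. A new perspective on Kesten's school choice with consent idea. Journal
of Economic Theory 154, 543--561.

\item Troyan, P., Delacr\'{e}taz, D., Kloosterman, A. 2020. Essentially stable matchings. Games and
Economic Behavior 120, 370--390.

\item von Neumann, J., Morgenstern, O. 1944. Theory of Games and Economic Behavior. Princeton
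University Press.
\end{description}

\section*{Appendix}

We begin with three lemmas on kernels and top cycles, and then prove the theorems in order. When
the school $s$ is understood, $A^{j}$ denotes the set of members of $A$ who outrank $j$ at $s$. We
allow $j=\bot $, a fictitious student ranked below everyone, so that $A^{\bot }=A$. Remark 2 is
used throughout without further mention.

\begin{lemma}
Fix $s\in S$, $A\subseteq I$ and $j\in I\cup \{\bot \}$.

(a) $K_{s}(A)^{j}=K_{s}(A^{j})$.

(b) If $K_{s}(A)^{j}\subseteq B\subseteq A$, then $K_{s}(B)^{j}=K_{s}(A)^{j}$. If moreover
$j\in B\cap K_{s}(A)$, then $j\in K_{s}(B)$.

(c) Changing the objections made by a student outside $K_{s}(A)^{j}$ changes neither
$K_{s}(A)^{j}$ nor whether $j\in K_{s}(A)$.
\end{lemma}

\textbf{Proof.} Anyone who objects to a member of $A^{j}$ outranks $j$. Hence $K_{s}(A)^{j}$ has
the property in Remark 3 with respect to $A^{j}$, which gives (a). It has the same property with
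respect to $B^{j}$, and it keeps the property when the objections of an outsider change.
Uniqueness and (a) then give the first parts of (b) and (c). The second parts follow because a
student $j$ in a set belongs to its kernel exactly when no member of the kernel who outranks her
objects to her. \textbf{Q.E.D.}

\begin{lemma}
Let $\mu $ be admissible. Suppose that $\nu $ is obtained by executing a top cycle of $\mu $, or
that $\nu \geq \mu $ and $\nu $ is kernel stable.

(a) Every student settled at $\mu $ has the same assignment at $\nu $ and is settled at $\nu $.
Every school settled at $\mu $ has the same students and the same valid claimants at $\nu $.

(b) Let $s$ be unsettled at $\mu $ and $t=t_{s}(\mu )$. Then $K_{s}(\nu )^{t}=K_{s}(\mu )^{t}$,
and $t\in K_{s}(\nu )$ if $t\in D_{s}(\nu )$. No member of $\nu (s)\setminus \mu (s)$ outranks $t$.
\end{lemma}

\textbf{Proof.} (a) We show by induction on $r$ that $T^{r}(\mu )\subseteq T^{r}(\nu )$ and that
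each element of $T^{r}(\mu )$ is assigned the same students under $\mu $ and $\nu $. This holds for
$r=0$. Let $s$ be a school in $T^{r+1}(\mu )$. Its valid claimants keep their assignments, so
$K_{s}(\mu )\subseteq D_{s}(\nu )\subseteq D_{s}(\mu )$. By Lemma 1(b), $K_{s}(\nu )=K_{s}(\mu )$,
and so $s\in T^{r+1}(\nu )$.

A top cycle does not pass through $s$, so in the first alternative $\nu (s)=\mu (s)$. In the
second, a student $j\in \nu (s)\setminus \mu (s)$ would belong to $D_{s}(\mu )\setminus D_{s}(\nu )$,
and hence not to $K_{s}(\mu )$. Some member of $K_{s}(\mu )=K_{s}(\nu )$ would object to her,
contrary to kernel stability. Since $|\nu (s)|=|\mu (s)|$, again $\nu (s)=\mu (s)$.

(b) The members of $K_{s}(\mu )^{t}$ are settled, so they remain claimants at $\nu $. Lemma 1(b)
gives the first sentence. The last sentence is clear for a top cycle. Suppose that $\nu $ is kernel
stable and that $j\in \nu (s)\setminus \mu (s)$ outranks $t$. Then $j$ is a claimant at $\mu $, and
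she is unsettled by (a). By the choice of $t$, she is not valid at $\mu $. Thus a member of
$K_{s}(\mu )^{t}=K_{s}(\nu )^{t}$ objects to her, a contradiction. \textbf{Q.E.D.}

\begin{lemma}
Let $\mu $ be admissible, and let $\nu \geq \mu $ be kernel stable. Suppose that, for every $s$,
each member of $K_{s}(\nu )$ who outranks some member of $\nu (s)$ is settled at $\mu $. Then
$\nu $ is obtained from $\mu $ by executing a finite, possibly empty, sequence of top cycles.
\end{lemma}

\textbf{Proof.} Suppose $\nu \neq \mu $, and let $\Delta =\{s\in S\mid \nu (s)\neq \mu (s)\}$. Take
$s\in \Delta $ and $j\in \nu (s)\setminus \mu (s)$. By Lemma 2, $s$ is unsettled at $\mu $, and $j$
does not outrank $t=t_{s}(\mu )$. If $t$ were a claimant of $s$ at $\nu $, she would be valid at
$\nu $ and would outrank $j$. This contradicts the hypothesis, because $t$ is unsettled at $\mu $.
Therefore $\nu (t)\,R_{t}\,s\,P_{t}\,\mu (t)$, and in particular $\mu (t)\in \Delta $.

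It follows that $\Delta $ contains a top cycle and that executing it gives a matching
$\mu ^{\prime }$ with $\nu \geq \mu ^{\prime }$. By Lemma 2(a), the hypotheses hold for
$\mu ^{\prime }$ and $\nu $. Each step is a Pareto improvement, so repetition ends at $\nu $.
\textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 1}

Each executed cycle moves some student up her list and nobody down. Hence at most $|I||S|$ cycles
are executed, each of which is found in polynomial time, and the mechanism improves on DA.

\emph{Independence of the choices.} Let $\Gamma $ and $\Gamma ^{\prime }$ be distinct top cycles of
an admissible $\mu $. They have no school in common. Let $\nu $ result from executing $\Gamma $. For
$s$ on $\Gamma ^{\prime }$, the student $t_{s}(\mu )$ has not moved. By Lemma 2, she is still valid
at $s$, and the valid claimants above her are settled. No school of $\Gamma ^{\prime }$ is settled
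at $\nu $, because such a school can belong to $T^{r+1}(\nu )$ only if its successor on
$\Gamma ^{\prime }$ belongs to $T^{r}(\nu )$. Thus $\Gamma ^{\prime }$ is a top cycle of $\nu $, with
the same candidates.

By symmetry, the two cycles can be executed in either order, with the same result. Suppose
inductively that all runs from any one matching that Pareto dominates $\mu $ end at the same
matching. Any two different first steps from $\mu $ have a common continuation, so the same holds
for $\mu $.

\emph{Constrained efficiency.} We show that every $\mu =\mu ^{k}$ has the following property:
\begin{equation}
\text{if }j\in \mu (s),\text{ then the members of }K_{s}(\mu )^{j}\text{ are settled and do not object to }j.
\label{inv}
\end{equation}
At $\mu ^{1}$ these sets are empty. Let $\mu $ satisfy (\ref{inv}), and let $\nu $ result from a top
cycle. At a school settled at $\mu $, Lemma 2(a) preserves (\ref{inv}). Let $s$ be unsettled at
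$\mu $, with candidate $t$. By (\ref{inv}), every member of $\mu (s)$ outranks $t$. Hence, by Lemma
2(b), $K_{s}(\nu )^{j}=K_{s}(\mu )^{j}\subseteq K_{s}(\mu )^{t}$ for every $j\in \nu (s)$. The members
of this set are settled. They do not object to $j$, by (\ref{inv}) if $j\in \mu (s)$ and by the
validity of $t$ if $j=t$.

By (\ref{inv}), $KS(G)$ is kernel stable. Every student is settled at $KS(G)$, so by Lemma 2(a) no
kernel stable matching Pareto dominates it.

\emph{Consent-invariance.} Let $G$ and $G^{\prime }$ differ only in the objections made by $i$, and
use primes for objects in $G^{\prime }$. Suppose that $i$ is unsettled at an admissible $\mu $ in $G$.
If a school $s$ is in $T(\mu )$, then $i\notin K_{s}(\mu )$, so $K_{s}^{\prime }(\mu )=K_{s}(\mu )$ by
Lemma 1(c). Induction on $r$ gives $T(\mu )\subseteq T^{\prime }(\mu )$. If $s\notin T(\mu )$ and
$t=t_{s}(\mu )$, then $i\notin K_{s}(\mu )^{t}$. So $K_{s}^{\prime }(\mu )^{t}=K_{s}(\mu )^{t}$ and
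$t\in K_{s}^{\prime }(\mu )$, while $\mu (t)\notin T(\mu )$. Induction on $r$ now gives
$T^{\prime }(\mu )\subseteq T(\mu )$. Thus the settled students, the candidates and the top cycles
at $\mu $ are the same in both problems. By symmetry, this also holds if $i$ is unsettled in
$G^{\prime }$.

Since $DA(G)=DA(G^{\prime })$, we can execute the same cycles in both problems until $i$ is settled
in both. By Lemma 2(a), her assignment does not change afterwards. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 2}

\emph{Sequential EADA is well defined.} In Round $k$, every member of $\nu ^{k}(s)$ outranks every
member of $L_{s}^{k}$. Suppose that some waiting list is nonempty and that no head is fixed. Send each
school with a nonempty waiting list to the school of its head. This map has a cycle. Moving the heads
along it gives a matching that is stable for $\succ ^{\ast }$ in the reduced problem and Pareto
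dominates $\nu ^{k}$ there, contrary to Remark 1. So the required school exists. Each round but the
last enlarges some $Z_{s}$, and hence the procedure stops.

\emph{Its outcome.} A student newly struck from $s$ in Round $k$ is the head or is outranked by the
head, so she is not in $\nu ^{k}(s)$. Thus $\nu ^{k}$ is stable for $\succ ^{\ast }$ in the next reduced
problem, and $\nu ^{k+1}\geq \nu ^{k}$ by Remark 1. (Reduced and original preferences agree on the
assignments involved.) All $\nu ^{k}$ are therefore admissible. Moreover, for every $s$, both
$L_{s}^{k+1}$ and $\nu ^{k+1}(s)\setminus \nu ^{k}(s)$ are contained in $L_{s}^{k}$. Consequently, a
fixed student stays fixed and keeps her assignment.

Let $Q_{s}^{k}$ be the set of students heard at $s$ before Round $k$. They are all claimants of $s$ at
$\nu ^{k}$. Each of them outranks those heard later at $s$ and all members of $L_{s}^{k}$, and objects
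to none of these students. Let $j$ be the head of $L_{s}^{k}$, or $\bot $ if the list is empty. Then
\[
Q_{s}^{k}\subseteq D_{s}(\nu ^{k})^{j}\subseteq Z_{s}^{k}.
\]
No member of $Q_{s}^{k}$ objects to another, and every other member of $Z_{s}^{k}$ is objected to by a
member of $Q_{s}^{k}$. By Remark 3 and Lemma 1(a), $K_{s}(\nu ^{k})^{j}=Q_{s}^{k}$. This yields:

\begin{description}
\item[($\ast $)] A valid claimant of $s$ at $\nu ^{k}$ belongs to $Q_{s}^{k}$ if she outranks a member
of $\nu ^{k}(s)$, and also if $s$ is underdemanded in Round $k$.
\end{description}

Since $\nu ^{k}(s)$ is disjoint from $Z_{s}^{k}$, ($\ast $) shows that $\nu ^{k}$ is kernel stable.

Next, every student fixed in Round $k$ is settled at $\nu ^{k}$. To see this, note that $Q_{s}^{1}$ is
empty and that, for $k\geq 2$, the members of $Q_{s}^{k}$ are fixed in Round $k-1$. By induction and
Lemma 2(a), they are settled at $\nu ^{k-1}$ and at $\nu ^{k}$. By ($\ast $), every underdemanded
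school is then settled at $\nu ^{k}$.

By ($\ast $) again, Lemma 3 applies to each pair $(\nu ^{k-1},\nu ^{k})$. So the final matching is
reached from $DA(G)$ by top cycles, and all students, hence all schools, are settled at it. By Theorem
1, it is $KS(G)$.

\emph{Simultaneous EADA under partial orders.} Now let $\nu ^{k}$ be the matching in Round $k$ of
simultaneous EADA, with eliminated students keeping their assignments. The cycle argument above shows
that some student is eliminated in each round. Let $Q_{s}^{k}$ be the set of students who prefer $s$ to
their final assignments and were eliminated in a round before Round $k$ that $s$ survived. We prove by
induction that $\nu ^{k}\geq \cdots \geq \nu ^{1}$ and that, for every $s$:

\begin{itemize}
\item no member of $Q_{s}^{k}$ objects to a member of $\nu ^{k}(s)$;

\item each claimant of $s$ at $\nu ^{k}$ (1) belongs to $Q_{s}^{k}$, or (2) is objected to by a member
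of $Q_{s}^{k}$, or (3) is outranked by all members of $\nu ^{k}(s)$, with $s$ present and not
underdemanded in Round $k$.
\end{itemize}

Assume $\nu ^{k}\geq \cdots \geq \nu ^{1}$. If $s$ is present in Round $k$, its students have not been
struck from it, which gives the first item. A claimant has been eliminated, or remains and has been
struck from $s$, or remains and has not been struck. These possibilities give (1), (2) and (3). If $s$
was eliminated earlier, then its students and $Q_{s}$ have not changed since that round, when it was
underdemanded, and its set of claimants has not grown. So both items hold for every $s$.

By transitivity, the two items imply that no claimant of $s$ objects to a member of $\nu ^{k}(s)$. Thus
$\nu ^{k}$ is stable, and nobody is struck from her own school after Round $k$. Remark 1 gives
$\nu ^{k+1}\geq \nu ^{k}$ as before, which completes the induction.

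Under transitivity, no claimant objects to a valid claimant, so (2) does not occur for valid claimants.
Hence ($\ast $) holds. The last two paragraphs of the argument for sequential EADA now apply, with
``eliminated in or before Round $k$'' in place of ``fixed in Round $k$.'' \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 3}

If $F=F^{K}$, Theorem 1 provides the mechanism. Conversely, let $\psi $ be $F$-constrained efficient and
consent-safe, and let it improve on DA. An \textbf{objector} in a case $(D,M,\rhd ,V)$ is a member of $D$
who objects to someone. We show that $F$ and $F^{K}$ agree on every case, by induction on the number of
objectors.

\emph{Step 1: reduction.} Suppose that every objector belongs to $K(D)$. Then nobody objects to an
objector, so $V$ is transitive and the two criteria agree. This covers cases without objectors. We may
therefore fix an objector $b\notin K(D)$ and a student $a\in K(D)$ who objects to $b$.

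Let $J$ be the set of members of $M$ who are outranked by some member of $D$, and let $m=|J|$. If $m=0$,
the case belongs to $F^{K}$. Consider the problem with students $D\cup M$ and one school, acceptable to
all, with $|M|$ seats, ranking $\rhd $ and objections $V$. DA admits $M$, and no matching Pareto dominates
this one. So $\psi $ selects it, and the case belongs to $F$ as well. From now on, $m\geq 1$.

Let $V^{0}$ be obtained from $V$ by deleting the objections of $b$. Let $V^{1}$ be obtained by letting $b$
object to everyone she outranks. We identify each of these relations with its case. By Lemma 1(c), $K(D)$
is the same under $V$ and $V^{0}$, so $F^{K}$ treats them alike. By induction, $F$ and $F^{K}$ agree on
$V^{0}$. It thus suffices to show that, for each $U\in \{V,V^{0}\}$,
\begin{equation}
U\in F\quad \Longleftrightarrow \quad V^{1}\in F.  \label{goal}
\end{equation}

\emph{Step 2: a problem.} Fix $U$ and a permutation $\pi $ of $\{1,2\}$, to be chosen in Step 5. For
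$\ell =1,2$, take disjoint copies $D_{\ell }\cup M_{\ell }$ of $D\cup M$, with $J_{\ell },a_{\ell },b_{\ell }$
the copies of $J,a,b$. Add sets of students $H_{\ell }$, $B_{\ell }$ and $N$ of sizes $m$, $m-1$ and $2m-1$.
The schools are $s_{\ell }$ with $|M|$ seats, $x_{\ell }$ and $y_{\ell }$ with $m$ seats each, and $w$ with
$2m-1$ seats.

\begin{center}
\begin{tabular}{lll}
Students & Acceptable schools, best first & Home \\ \hline
$D_{\ell }\setminus \{b_{\ell }\}$ & $s_{\ell }$ & $\emptyset $ \\
$M_{\ell }\setminus J_{\ell }$ & $s_{\ell }$ & $s_{\ell }$ \\
$J_{\ell }$ & $s_{\ell },\ y_{\ell }$ & $y_{\ell }$ \\
$H_{\ell }$ & $w,\ s_{\ell }$ & $s_{\ell }$ \\
$N$ & $x_{1},\ x_{2},\ w$ & $w$ \\
$B_{\ell }$ & $y_{\ell },\ x_{\ell }$ & $x_{\ell }$ \\
$b_{\ell }$ & $s_{\ell },\ y_{\pi (\ell )},\ x_{\pi (\ell )}$ & $x_{\pi (\ell )}$
\end{tabular}
\end{center}

The \textbf{residents} of a school are the students whose home it is. They exactly fill it, and it ranks
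them above everyone else. The ranking at $s_{\ell }$ begins with $H_{\ell }$ and continues with
$D_{\ell }\cup M_{\ell }$ in the order $\rhd $. This is consistent because $M\setminus J$ is a top segment
of $\rhd $. The ranking at $y_{\ell }$ begins with $J_{\ell }$, then $B_{\ell }$, then $b_{\pi (\ell )}$. The
rankings are otherwise arbitrary. There are three kinds of objections:

\begin{itemize}
\item residents object at their home to all non-residents;

\item members of $B_{\ell }$ object to $b_{\pi (\ell )}$ at $y_{\ell }$;

\item members of $D_{\ell }$ object at $s_{\ell }$ as in $U$.
\end{itemize}

Call this problem $G$. Steps 3 and 4 apply to each of $G$, $G[b_{1}]$ and $G[b_{2}]$.

\emph{Step 3: the available matchings.} Let $\eta $ assign everyone to her home. It is stable for
$\succ ^{\ast }$. In any $\mu \geq \eta $, all schools are full, the members of $D_{\ell }\setminus \{b_{\ell }\}$
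are unmatched, and no resident is a claimant of her home.

We have $DA(G)=\eta $. Indeed, $DA(G)\geq \eta $. The highest-ranked member of $D$ lies in $K(D)$, so she
is not $b$, and she outranks $b$ and all of $J$. Her copies are unmatched, so DA assigns no non-resident to
$s_{1}$ or $s_{2}$. As all schools are full, the members of $H_{1}\cup H_{2}$ stay at home. Then so do the
members of $N$, the residents of $x_{1}$ and $x_{2}$, and the members of $J_{1}\cup J_{2}$. Hence, in each
of the three problems, $\psi $ selects an $F$-stable matching $\mu \geq \eta $. Consider any such matching.

First, $\mu (b_{\ell })\neq s_{\ell }$. Otherwise, the claimants of $s_{\ell }$ would be
$D_{\ell }\setminus \{b_{\ell }\}$ and some members of $J_{\ell }$, who object to nobody there. This case has
fewer objectors than $V$, so $F$ and $F^{K}$ agree on it. By Lemma 1(b), removing $b$ from $D$ leaves the
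kernel unchanged, and adding claimants who object to nobody does not affect the validity of the others. So
$a_{\ell }$ would be valid. She objects to $b_{\ell }$, a contradiction.

Second, let $r_{\ell }$ be the number of members of $J_{\ell }$ at $s_{\ell }$. Since all schools are full,
exactly $r_{\ell }$ members of $H_{\ell }$ are at $w$, exactly $r_{\ell }$ residents of $x_{\ell }$ are at
$y_{\ell }$, and exactly $r_{\ell }$ members of $N$ are at $x_{\ell }$. Therefore
\begin{equation}
r_{1}+r_{2}\leq 2m-1.  \label{cap}
\end{equation}

Third, the only objections in the case of $y_{\ell }$ are those of members of $B_{\ell }$ to $b_{\pi (\ell )}$.
This is so even if $b_{\pi (\ell )}$ is non-consenting, because she is ranked last among the students who
find $y_{\ell }$ acceptable. These objections form a transitive relation. By Definition 1(ii),
$b_{\pi (\ell )}$ can be at $y_{\ell }$ only if all of $B_{\ell }$ is. Thus
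\begin{equation}
\mu (b_{\pi (\ell )})=y_{\ell }\text{ if }r_{\ell }=m,\qquad \mu (b_{\pi (\ell )})=x_{\ell }\text{ if }r_{\ell }<m.
\label{prize}
\end{equation}

Finally, if $r_{\ell }=m$, the case of $s_{\ell }$ is a copy of $V^{1}$ in $G[b_{\ell }]$, and a copy of $U$ in
the other two problems. Call the index $\ell $ \textbf{open} in a problem if this case belongs to $F$. Then
$r_{\ell }=m$ is possible only if $\ell $ is open.

\emph{Step 4: if exactly one index $\ell $ is open, then $r_{\ell }=m$ under $\psi $.} Let $\ell ^{\prime }$ be the
other index, so that $r_{\ell ^{\prime }}\leq m-1$, and suppose $r_{\ell }<m$. The number of members of $N$ at $w$
is $2m-1-r_{1}-r_{2}\geq m-r_{\ell }$. Move $m-r_{\ell }$ of them to $x_{\ell }$. Also move the remaining residents
of $x_{\ell }$ to $y_{\ell }$, the remaining members of $J_{\ell }$ to $s_{\ell }$, and the remaining members of
$H_{\ell }$ to $w$. The result is a matching that Pareto dominates the one selected by $\psi $.

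It is also $F$-stable. The case of $s_{\ell }$ belongs to $F$ because $\ell $ is open. School $y_{\ell }$ has no
claimant. The cases of $s_{\ell ^{\prime }}$ and $y_{\ell ^{\prime }}$ are unchanged; in particular, $b_{\ell ^{\prime }}$
is still a claimant of $s_{\ell ^{\prime }}$. At $w$, $x_{1}$ and $x_{2}$, no claimant objects to anyone. This
contradicts $F$-constrained efficiency.

\emph{Step 5: proof of (\ref{goal}).} Suppose that $V^{1}\in F$ and $U\notin F$. Let $\pi $ be the identity. No
index is open in $G$, so $\psi (G)(b_{1})=x_{1}$ by (\ref{prize}). Only index $1$ is open in $G[b_{1}]$, so
$\psi (G[b_{1}])(b_{1})=y_{1}$ by Step 4. This contradicts consent-safety.

Suppose instead that $U\in F$ and $V^{1}\notin F$. Let $\pi $ exchange $1$ and $2$. Only index $2$ is open in
$G[b_{1}]$, so $b_{1}$ obtains $y_{2}$ there. Likewise, $b_{2}$ obtains $y_{1}$ in $G[b_{2}]$. By consent-safety,
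neither is at home under $\psi (G)$. Then (\ref{prize}) gives $r_{1}=r_{2}=m$, contrary to (\ref{cap}).
\textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 4}

The main step is the following lemma. Its first part adapts the classical lattice argument for stable matchings.

\begin{lemma}
Let $\mu $ be $F^{K}$-constrained efficient in $G$. If every student who strictly prefers $KS(G)$ to $\mu $ is
non-consenting, then $\mu =KS(G)$.
\end{lemma}

\textbf{Proof.} We start with an observation. Let $\nu \geq \mu $, and suppose that only non-consenting students
move from $\mu $ to $\nu $. If $j\in \mu (s)$, then $K_{s}(\mu )^{j}$ contains no non-consenting student, since she
would object to $j$. Hence $K_{s}(\mu )^{j}\subseteq D_{s}(\nu )$, and $K_{s}(\nu )^{j}=K_{s}(\mu )^{j}$ by Lemma
1(b). So no valid claimant at $\nu $ objects to a student who has not moved. To show that such a $\nu $ is kernel
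stable, we need only check the students who move.

Let $\mu ^{1},\mu ^{2},\ldots $ be a run of the kernel SIC mechanism. We show by induction that $\mu \geq \mu ^{k}$.
Let
\[
W^{k}=\{i\in I\mid \mu ^{k}(i)P_{i}\mu (i)\}.
\]
Since $KS(G)\geq \mu ^{k}$, all members of $W^{k}$ are non-consenting.

First, suppose $W^{1}\neq \emptyset $. Let $\nu $ give each student the better of her assignments under $\mu $ and
$\mu ^{1}$. We check the capacities. Let $s=\mu ^{1}(i)$ for some $i\in W^{1}$, so that $i\in D_{s}(\mu )$. A claimant
of $s$ at $\mu $ who outranks $i$ is not a claimant at $\mu ^{1}$, and so belongs to $W^{1}$. Thus the highest-ranked
claimant of $s$ at $\mu $ is non-consenting. She is valid, so every member of $\mu (s)$ outranks her, and hence
outranks $i$. As $\mu ^{1}$ is stable for $\succ ^{\ast }$, every member of $\mu (s)\setminus \mu ^{1}(s)$ belongs to
$W^{1}$. Therefore $\nu (s)\subseteq \mu ^{1}(s)$. At every other school, $\nu (s)\subseteq \mu (s)$.

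So $\nu $ is a matching that Pareto dominates $\mu $, and the students who move are those in $W^{1}$. Since
$\nu \geq \mu ^{1}$, no claimant at $\nu $ outranks such a student at her school. By the observation, $\nu $ is kernel
stable, a contradiction.

Second, suppose that $\mu \geq \mu ^{k}$ and $W^{k+1}\neq \emptyset $. Let $\Gamma $ be the cycle executed at
$\mu ^{k}$, and write $t_{s}=t_{s}(\mu ^{k})$. Every member of $W^{k+1}$ is $t_{s}$ for some $s$ on $\Gamma $. Such a
student is a claimant of $s$ at $\mu $, and she is valid there by Lemma 2(b). As she is non-consenting, all members of
$\mu (s)$ outrank her. The last sentence of Lemma 2(b) then gives $\mu (s)=\mu ^{k}(s)$. So the student who leaves $s$
along $\Gamma $ is still at $s$ under $\mu $, and she too belongs to $W^{k+1}$. Going around the cycle, we find that
$t_{s}\in W^{k+1}$ and $\mu (s)=\mu ^{k}(s)$ for every $s$ on $\Gamma $.

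We can therefore make the same exchange starting from $\mu $. This gives a matching $\nu $ that Pareto dominates
$\mu $, and only non-consenting students move. Let $s$ be on $\Gamma $ and $t=t_{s}$. The members of
$K_{s}(\mu ^{k})^{t}$ are settled at $\mu ^{k}$, so they have the same assignments at $\mu ^{k}$, $\mu $ and $\nu $. By
Lemma 1(b), $K_{s}(\nu )^{t}=K_{s}(\mu ^{k})^{t}$, and no member of this set objects to $t$. By the observation, $\nu $
is kernel stable, again a contradiction.

Hence $\mu \geq KS(G)$, and Theorem 1 gives $\mu =KS(G)$. \textbf{Q.E.D.}\bigskip

By Theorem 1, $KS$ has the two properties. Let $\psi $ be any mechanism that has them. We show $\psi (G)=KS(G)$ by
induction on the number of students who consent to something in $G$. For each such student $i$, if there is one,
\[
\psi (G)(i)\;R_{i}\;\psi (G[i])(i)=KS(G[i])(i)=KS(G)(i),
\]
by consent-safety, the induction hypothesis and the consent-invariance of $KS$. So only non-consenting students can
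strictly prefer $KS(G)$ to $\psi (G)$, and Lemma 4 gives $\psi (G)=KS(G)$. \textbf{Q.E.D.}

\end{document}
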